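# GRADIENT PROJECTION AVOIDS SADDLE POINTS FOR ALMOST EVERY QUADRATIC PROGRAM ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ascent by projection onto the tangent cones of a polytope merges trajectories, and it can carry an open set of starting points to a saddle. We show that this happens only for exceptional objectives. For every polytope, every fixed starting point, and almost every quadratic objective, the projected gradient flow converges to a strict local maximum. No noise, damping or random initialization is used. For almost every affine field, without symmetry, the trajectory can converge only to an asymptotically stable equilibrium. The proof applies Ax's transcendence theorem to the times at which the trajectory changes face. For the projected iteration with a fixed step, the matrix may be arbitrary: outside a countable set of step sizes, a generic linear term suffices to exclude unstable limits. We apply both results to the removal of ambiguity in relaxation labeling.

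## Section 1. Formulation of the Saddle Problem

Let $K\subset\mathbb R^n$ be a bounded convex polyhedron. After passing to its affine hull, we may assume that it has an interior. Write $T_x$ for the tangent cone of $K$ at $x$, and $\Pi_C$ for the Euclidean projection onto a closed convex set $C$.

Given data $\theta=(H,b)$, put $q(x)=Hx+b$ and consider

$$\dot x=\Pi_{T_x}\,q(x),\qquad x(0)=x_0\in K. \tag{1}$$

A dot denotes the right derivative. By the theory of monotone operators [4], there is a unique Lipschitz solution on $[0,\infty)$. It satisfies (1) at every time and depends continuously on $x_0$ and $\theta$. When $H$ is symmetric, (1) is steepest ascent for

$$F(x)=\tfrac12\,x\cdot Hx+b\cdot x ,$$

and $F$ increases at the rate $\|\dot x\|^2$.

For a face $G$ of $K$, let $E_G$ be the parallel subspace, $P_G$ the orthogonal projection onto $E_G$, and $N_G$ the outward normal cone. Let $H_G$ be the map $v\mapsto P_GHv$ on $E_G$, and let ri denote relative interior. A point $x\in\operatorname{ri}G$ is an *equilibrium* if $q(x)\in N_G$. We call it a *sink* if $q(x)\in\operatorname{ri}N_G$ and every eigenvalue of $H_G$ has negative real part. Sinks are asymptotically stable, and for symmetric $H$ they are strict local maxima of $F$ (Lemma 1).

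**Problem S:** Given $K$ and $x_0$, how large is the set of data for which the trajectory converges to an equilibrium that is not a sink?

Let $\Theta$ be either the space of all pairs $(H,b)$ or the space of pairs with $H$ symmetric. Theorem 1 shows that in both cases the set in Problem S has Lebesgue measure zero in $\Theta$. Theorem 2 treats finite steps, with $H$ fixed and only $b$ and the step size generic.

The problem comes from relaxation labeling [2,3]. There $K$ is a product of probability simplices, one for each object, and $H$ is the matrix of compatibilities. Equation (1) is the process of Hummel and Zucker. Its direction is computed by the projection algorithm of Mohammed, Hummel and Zucker [1]. The equilibria are the consistent labelings, and the vertices are the unambiguous ones. Since the process is meant to remove ambiguity, one needs to know whether it can settle on an unstable compromise between labels.

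It can, even from a random start. Take three objects with two labels each, so that $K=[0,1]^3$ up to scale, and let

$$F(x)=x_3+(x_1+x_2)(x_3-\tfrac12)-x_1x_2 .$$

Start anywhere in $[0,\frac1{25}]^3$. While $x_3\le\frac14$ we have $q_1,q_2\le-\frac14$ and $q_3\le\frac{27}{25}$. Hence $x_1=x_2=0$ at time $\frac4{25}$. By symmetry and uniqueness, $x_1=x_2$ from then on. The coordinate $x_3$ reaches $1$, and the trajectory tends to $(\frac12,\frac12,1)$. This point is a saddle, since $F$ increases in the direction $(1,-1,0)$.

## Section 2. Solution methodology

The usual proof that a gradient method avoids saddles has two steps. The local stable manifold of a saddle has measure zero, and the preimages of this null set under the iteration are again null [5]. The argument applies to multiplicative updates on simplices [6], which are of the type introduced in [3]. As [1] points out, however, such updates cannot leave a face. Projection allows a trajectory to enter and leave faces, and it thereby invalidates the second step. In the example above, a whole cube collapses onto one curve.

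Nouiehed, Lee and Razaviyayn [7] showed that projected gradient steps can converge to a strict saddle with positive probability. The positive results known to us modify the method. Davis and Drusvyatskiy [8] average each projected point with the previous iterate, which restores local invertibility, and they start at random. Bianchi, Hachem and Schechtman [9] and Davis, Drusvyatskiy and Jiang [10] use noise at every step. These results allow much more general objectives than ours. For the different process of best response, Swenson, Murray and Kar [11] prove convergence to a pure equilibrium in almost every potential game from almost every start.

After a collapse, only the dependence on $\theta$ remains. One cannot perturb just the last part of the trajectory, because the same coefficients govern every part, and there is no reason for the parameters to outnumber the changes of face. We must exclude an exact cancellation among the effects of all these changes.

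On each face the solution is a sum of exponentials. Each change of face introduces one new time and one equation for it. Convergence to a saddle would impose one more equation, and the following theorem leaves no room for it.

**Ax's theorem** [12, Theorem 3]. *Let $z_1,\dots,z_M$ be complex-valued real-analytic functions on a ball $U\subset\mathbb R^D$, linearly independent over $\mathbb Q$ modulo constants. Then the field generated by the $z_i$ and $e^{z_i}$ has transcendence degree at least $M+\operatorname{rank}(\partial z_i/\partial\theta_l)$ over $\mathbb C$.*

We use it in the form

$$\operatorname{trdeg}_{\mathbb C(\theta)}\ \mathbb C(\theta)(z_1,\dots,z_M,e^{z_1},\dots,e^{z_M})\ \ge\ M. \tag{2}$$

To obtain (2), append functions $\gamma_1\theta_1,\dots,\gamma_D\theta_D$ to the list. The constants $\gamma_l$ can be chosen to preserve independence, since each must avoid only countably many values. The theorem gives degree at least $M+2D$ over $\mathbb C$. Discarding the $D$ new exponentials costs at most $D$, and passing to the base field $\mathbb C(\theta)$ costs $D$.

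Counting transcendence degree against linear dimension in this way is standard in the theory of exponential fields [13]. The numerical Schanuel conjecture has been used to control common zeros of exponential polynomials in [14,15]. We need only the functional statement above, so our results are unconditional. The main work is to verify its independence hypothesis when a trajectory revisits a face or visits parallel faces.

## Section 3. The Arcs of a Trajectory

We first describe the motion near an equilibrium. The first assertion below is the familiar identification of active constraints [16].

**Lemma 1.** *Let $x^*\in\operatorname{ri}G$ satisfy $q(x^*)\in\operatorname{ri}N_G$. A trajectory converging to $x^*$ eventually stays in $\operatorname{ri}G$. If $x^*$ is a sink, it is asymptotically stable, and for symmetric $H$ it is a strict local maximum of $F$.*

**Proof.** Put $\nu=q(x^*)$ and $\phi(x)=\nu\cdot(x^*-x)$. On $K$, the function $\phi$ is nonnegative and vanishes exactly on $G$. For $x\notin G$ we have $\Pi_{T_x}\nu\ne0$, and there are only finitely many tangent cones. Hence, for some $\gamma>0$,

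$$\dot\phi=-\|\Pi_{T_x}\nu\|^2+O(\|x-x^*\|)\le-\gamma$$

at all $x\notin G$ near $x^*$.

A trajectory from a nearby point $x$ therefore reaches $G$ in time $O(\|x-x^*\|)$, and remains in $G$ while it remains near $x^*$. There it obeys $\dot x=H_G(x-x^*)$. This proves the first two assertions. For symmetric $H$, the value of $F$ strictly increases on the way from any other nearby point to the sink. ∎

Next we show that changes of face cannot accumulate. Related results appear in [17], for continuation forward in time, and in [18], for convex programs. We need both sides of each instant, for arbitrary $H$ and $K$, so we give a proof.

**Proposition.** *For any data, every bounded time interval can be cut at finitely many points so that, on each resulting open interval, $x(t)$ lies in the relative interior of a single face.*

**Proof.** Let $C$ be a polyhedral cone, with tangent cones $T_C(y)$. Let $I$ be $(0,\delta)$ or $(-\delta,0)$, and let $m\ge0$ be an integer. Suppose $y:\bar I\to C$ is Lipschitz, with $y(0)=0$ and

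$$\dot y=\Pi_{T_C(y)}\big(|t|^mf+Hy\big)\qquad(t\in I). \tag{3}$$

We claim that $y(t)$ stays in the relative interior of one face for $t\in I$ near $0$. The proposition follows by compactness, on taking $y(t)=x(t^*+t)-x(t^*)$, $C=T_{x(t^*)}$, $f=q(x(t^*))$ and $m=0$.

We use induction on the number of faces of $C$. Gronwall's inequality gives

$$\|y(t)\|\le e^{\|H\||t|}\,\|f\|\,|t|^{m+1}. \tag{4}$$

Thus $\dot y=|t|^m(v(t)+O(|t|))$, where $v(t)=\Pi_{T_C(y(t))}f$ takes finitely many values.

*Step 1: $v(t)$ is constant near $0$.* Fix $t_0\in I$ close to $0$. Put $T=T_C(y(t_0))$, $v=v(t_0)$ and $\nu=f-v$. Then $\nu$ lies in the polar cone $T^\circ$, and $\nu\cdot v=0$. For $t$ near $t_0$, the cone $T'=T_C(y(t))$ is the tangent cone of $T$ at $y(t)-y(t_0)$, so it contains $T$. Consequently

$$\|f-v(t)\|<\|f-v\|\quad\text{unless } v(t)=v. \tag{5}$$

Now let $t$ be slightly larger than $t_0$. Then $y(t)-y(t_0)$ is a positive multiple of $v+O(|t_0|)$. There are finitely many pairs $(T,v)$. So, if $|t_0|$ is small enough, every inequality of $T$ that is tight at $y(t)-y(t_0)$ is also tight at $v$. It follows that $\pm v\in T'$, and hence

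$$v(t)=v+\Pi_{T'}\nu,\qquad \nu\cdot v(t)=\|\Pi_{T'}\nu\|^2 .$$

Consider $\phi(t)=\nu\cdot(y(t)-y(t_0))\le0$. If $\phi(t)<0$, then $\Pi_{T'}\nu\neq0$, because $y(t_0)-y(t)\in T'$. Finiteness then gives a uniform $\gamma>0$ with

$$\dot\phi\ge|t|^m(\gamma-O(|t|))>0 .$$

Since $\phi(t_0)=0$, we must have $\phi=0$ just after $t_0$. There $\nu\in(T')^\circ$, and so $v(t)=v$.

Thus $v(t)$ is constant on a right neighborhood of each time near $0$. By (5), each change strictly increases $\|f-v(t)\|$. The number of changes is therefore less than the number of faces, which proves Step 1.

*Step 2: reduction of the cone.* Let $v$ now be the constant value, put $\nu=f-v$, and let $\epsilon$ be the sign of $t$ on $I$. Near $0$, the curve lies in the face $C_1=C\cap\nu^\perp$, and

$$y(t)=\frac{t|t|^m}{m+1}\,v+z(t),\qquad z(t)=O(|t|^{m+2}).$$

Hence $\epsilon v\in C_1$. Let $C'$ be the tangent cone of $C_1$ at $\epsilon v$. For small $|t|$, the inequalities of $C$ that are tight at $y$ are exactly those tight at both $v$ and $z$. So $z\in C'$, the face of $z$ determines the face of $y$, and

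$$\pm v\in T_C(y),\qquad T_C(y)\cap\nu^\perp=T_{C'}(z).$$

For a polyhedral cone $T$ with $\pm v\in T$ and $\nu\in T^\circ$, all small $g$ satisfy

$$\Pi_T(v+\nu+g)=v+\Pi_{T\cap\nu^\perp}\,g .$$

Indeed, decompose $g$ orthogonally between $T\cap\nu^\perp$ and its polar $T^\circ+\mathbb R\nu$, and note that this polar agrees with $T^\circ-\nu$ near the origin. It follows that $z$ satisfies (3) near $0$, with $(C,m,f)$ replaced by

$$\big(C',\ m+1,\ \epsilon Hv/(m+1)\big).$$

The faces of $C'$ correspond to the faces of $C_1$ that contain $\epsilon v$. If there are fewer of these than faces of $C$, the induction hypothesis finishes the proof.

Otherwise $\nu\perp C$, $v\in C\cap(-C)$ and $C'=C$. In that case the new equation holds on all of $I$, and we repeat the reduction. Suppose the number of faces never drops. The $k$-th forcing vector has norm at most $\|H\|^k\|f\|/k!$, so by (4) the remainders tend to zero on $I$. Therefore $y(t)$ lies in the minimal face $C\cap(-C)$. ∎

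To describe how an arc ends, we attach finitely many *exit functions* to each face $G$ of positive dimension. They are affine functions on $\operatorname{aff}G$, of two kinds.

1. $\sigma(x)=a\cdot x-a_0$, where $a\cdot x\le a_0$ is a facet inequality of $K$ and $P_Ga\ne0$.
2. $\sigma(x)=a\cdot q(x)$, where one nonzero $a\in E_{G'}\cap E_G^\perp$ is fixed for each face $G'\supsetneq G$.

If $H_G$ is invertible, let $c_G$ be the unique point of $\operatorname{aff}G$ with $P_Gq(c_G)=0$. For a vertex, $c_G$ is the vertex itself. Subspaces are complexified where necessary, and the dot product is extended bilinearly. Call $\theta$ *regular* if the following hold for every face $G$, where $d=\dim G$.

**(R1)** The eigenvalues $\lambda_1,\dots,\lambda_d$ of $H_G$ are simple and nonzero. We write $u_k$ for eigenvectors, and $u_k^*$ for the dual basis of $E_G$.

**(R2)** Each exit function has the form $\sigma(c_G+\sum\xi_ku_k)=s_0+\sum s_k\xi_k$, with $s_0,\dots,s_d$ all nonzero.

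**(R3)** No $u_k$ or $u_k^*$ lies in a proper subspace of $E_G$ of the form $E_G\cap E_{G'}$ or $E_G\cap E_{G'}^\perp$, where $G'$ is a face.

**(R4)** The vector $q(c_G)$ is not on the relative boundary of $N_G$.

These conditions hold outside a proper algebraic subset of $\Theta$. The map $H\mapsto H_G$ is onto all maps of $E_G$, or onto all symmetric maps, which gives (R1). For a fixed nonzero $w\in E_G$, the vectors $w,H_G^Tw,\dots,(H_G^T)^{d-1}w$ are generically independent, and then $w\cdot u_k\neq0$ for all $k$. Together with its transpose, this gives (R3). It also gives $s_1,\dots,s_d\ne0$. For the first kind of exit function take $w=P_Ga$. For the second take $w=P_GH^Ta$, which varies independently of $H_G$.

Finally, varying $b$ in $E_G$ moves $c_G$ over all of $\operatorname{aff}G$. Varying $b$ in $E_G^\perp$ fixes $c_G$ and translates $q(c_G)$. These two facts give $s_0\neq0$ and (R4).

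Consider a convergent trajectory with regular data. By Lemma 1 and the Proposition, it consists of finitely many arcs in faces $G_0,\dots,G_r$. On arc $j$ it satisfies $\dot x=P_{G_j}q(x)$. We merge consecutive arcs that lie in the same face. The last arc has infinite duration, and its limit is $c_{G_r}\in\operatorname{ri}G_r$. The other faces have positive dimension, since a trajectory that pauses stays at rest.

We use the index $j$ for quantities attached to $G_j$. Let $x_j$ be the initial point of arc $j$ and $\tau_j$ its duration. Write

$$x_j=c_j+\sum_{k=1}^{d_j}\xi_{jk}u_{jk},\qquad\text{so that}\quad \lambda_{jk}\,\xi_{jk}=u_{jk}^*\cdot q(x_j). \tag{6}$$

For $j<r$,

$$x_{j+1}=c_j+\sum_k\xi_{jk}\,y_{jk}\,u_{jk},\qquad y_{jk}=e^{\lambda_{jk}\tau_j}. \tag{7}$$

Some exit function $\sigma_j$ of $G_j$ vanishes at $x_{j+1}$. If $x_{j+1}$ is on the relative boundary of $G_j$, one of the first kind does. Otherwise $G_{j+1}\supsetneq G_j$. The relation $q-P_{G_j}q\in N_{G_j}$ holds at $x_{j+1}$ by continuity, so the right derivative there is $P_{G_j}q$. It also equals $P_{G_{j+1}}q$. Hence the exit function of the second kind attached to $G_{j+1}$ vanishes, and we choose it as $\sigma_j$. In both cases,

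$$s_{j0}+\sum_k s_{jk}\,\xi_{jk}\,y_{jk}=0. \tag{8}$$

## Section 4. Proof of Saddle Avoidance

We now regard (6)–(8) as identities between functions of the data. Let $U\subset\Theta$ be a ball of regular data on which the eigenvalues and eigenvectors of all faces are analytic. Choose the eigenvectors to be algebraic functions of $H$, with the same choices and numbering for faces that have the same $E_G$.

An *analytic itinerary* over $U$ consists of faces $G_j$ and exit functions $\sigma_j$ as above, together with real-analytic functions $\tau_j\not\equiv0$ and $x_j:U\to\operatorname{aff}G_j$ satisfying (6)–(8), where $x_0$ is constant. Consecutive faces are distinct and have a common point, so

$$E_{j-1}\ne E_j. \tag{9}$$

Fix such an itinerary. Let $\mathcal M$ be the field of quotients of complex-valued real-analytic functions on $U$. In Lemmas 2–4, equalities are understood in $\mathcal M$. For a subfield $L$, let $\bar L$ be the set of elements of $\mathcal M$ that are algebraic over $L$. The field $\mathcal A=\overline{\mathbb C(\theta)}$ contains the $\lambda_{jk}$, the $s_{jk}$, and the entries of $u_{jk}$, $u^*_{jk}$ and $c_j$. Let $V_j$ be the rational span of $\lambda_{j1},\dots,\lambda_{jd_j}$.

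**Lemma 2.** *The eigenvalues belonging to one face are algebraically independent over $\mathbb C$. Moreover, let $\alpha,\alpha'\in V_j$ be linearly independent over $\mathbb Q$, and let $\beta,\beta'\in V_i$ be not both zero. If $\alpha'\beta=\alpha\beta'$, then $E_i=E_j$ and $\beta\in\mathbb Q\alpha$.*

**Proof.** The gradient of $\lambda_{jk}$ with respect to $H$ is the matrix $u_{jk}^*u_{jk}^T$, for either choice of $\Theta$. These matrices are linearly independent, which proves the first assertion.

Both $\beta$ and $\beta'$ are nonzero. Differentiating $\alpha/\alpha'=\beta/\beta'$ gives

$$\sum_k\gamma_k\,u_{jk}^*u_{jk}^T=\sum_l\gamma'_l\,u_{il}^*u_{il}^T .$$

This matrix is nonzero, since $\alpha/\alpha'$ is not constant. Its row space lies in $E_i\cap E_j$ and contains some $u_{jk}$ and some $u_{il}$. By (R3), $E_i=E_j$. The equation $\alpha'\beta=\alpha\beta'$ is now an identity between rational linear forms in independent variables. Since $\alpha$ does not divide $\alpha'$, it divides $\beta$. ∎

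Let $S_{j+1}$ be the zero set of $\sigma_j$ in $\operatorname{aff}G_j$. By (R2), it is an affine space of dimension $d_j-1$ defined over $\mathcal A$. We fix affine coordinates on it over $\mathcal A$. Call $x_{j+1}$ *generic over* a field $L\supset\mathcal A$ if its $d_j-1$ coordinates are algebraically independent over $L$. In that case, an affine function with coefficients in $\bar L$ that vanishes at $x_{j+1}$ vanishes on all of $S_{j+1}$.

**Lemma 3.** *Let $p\le j<r$, and suppose $x_p$ has entries in $\mathcal A$. For $p\le i\le j$, suppose that $d_i\ge2$ and that all $\xi_{ik}$ are nonzero. Put*

$$L_p=\mathcal A,\qquad L_{i+1}=L_i(\tau_i,x_{i+1}).$$

*Then $\tau_j$ and the $d_j-1$ coordinates of $x_{j+1}$ are algebraically independent over $L_j$.*

**Proof.** We use induction on $j$, so the assertion may be assumed for all $i$ with $p\le i<j$. Sums over $i$ below run over this range, which may be empty. By (7),

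$$L_{i+1}=L_i(\tau_i,y_{i1},\dots,y_{id_i}),$$

and the same holds with $j$ in place of $i$.

By induction, $L_j$ has transcendence degree $M=\sum_i d_i$ over $\mathcal A$, and the earlier durations $\tau_i$ are algebraically independent over $\mathcal A$. By Lemma 2, the $M$ functions $\lambda_{ik}\tau_i$ are therefore linearly independent over $\mathbb Q$ modulo constants. They and their exponentials lie in $L_j$. Put $d=d_j$ and

$$Z=\mathbb C+\sum_i V_i\tau_i,\qquad W=\{\alpha\in V_j:\ \alpha\tau_j\in Z\}.$$

If $W=0$, we may append the $d$ functions $\lambda_{jk}\tau_j$ to the list. By (2), $L_{j+1}$ then has degree at least $M+d$ over $\mathcal A$. This is the assertion. It remains to show that $W\ne0$ is impossible, so assume $W\neq0$.

*Step 1: $\dim W\ge2$.* Since $W\neq0$, we have $\tau_j\in L_j$. Choose a basis $\alpha_1,\dots,\alpha_e$ of a complement of $W$ in $V_j$, scaled so that every $\lambda_{jk}$ lies in $W+\sum_l\mathbb Z\alpha_l$. Append the functions $\alpha_l\tau_j\in L_j$ to the list and apply (2). It follows that the exponentials $e^{\alpha_l\tau_j}$ are algebraically independent over $\bar L_j$. On the other hand, $e^{\alpha\tau_j}\in\bar L_j$ for $\alpha\in W$.

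Thus each term of (8) is a nonzero element of $\bar L_j$ times a Laurent monomial in independent variables. Two terms have the same monomial exactly when their exponents, among $0,\lambda_{j1},\dots,\lambda_{jd}$, are congruent modulo $W$.

The terms sum to zero, so every congruence class that occurs contains at least two exponents. There are then at most $(d+1)/2$ classes. The $d+1$ exponents are affinely independent over $\mathbb Q$, so their differences within classes span a space of dimension at least $(d+1)/2>1$. This space lies in $W$.

*Step 2: $\tau_j$ is a rational combination of durations in parallel faces.* Take independent $\alpha,\alpha'\in W$ and write

$$\alpha\tau_j=\gamma+\sum_i\beta_i\tau_i,\qquad \alpha'\tau_j=\gamma'+\sum_i\beta_i'\tau_i ,$$

with $\gamma,\gamma'\in\mathbb C$ and $\beta_i,\beta_i'\in V_i$. Eliminate $\tau_j$ and use the independence of the $\tau_i$. This gives $\alpha'\gamma=\alpha\gamma'$ and $\alpha'\beta_i=\alpha\beta_i'$. Since $\alpha/\alpha'$ is not constant, $\gamma=\gamma'=0$. Lemma 2 now yields

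$$\tau_j=\sum_i m_i\tau_i,\qquad m_i\in\mathbb Q,\qquad m_i=0\ \text{ unless } E_i=E_j. \tag{10}$$

Since $\tau_j\ne0$, there is a last index $g$ with $m_g\ne0$. By (9), $p\le g\le j-2$.

*Step 3: relation (10) is impossible.* The faces occurring in (10) have the same eigenvalues as $G_j$. Hence a positive power of $y_{jk}$ is a Laurent monomial in the $y_{ik}$ with $i\le g$. In particular, $y_{jk}\in\bar L_{j-1}$.

By induction, $x_j$ is generic over $L_{j-1}$. Since $x_j\in\operatorname{aff}G_j$, we have $S_j\subset\operatorname{aff}G_j$. By (8), the affine function

$$x\mapsto s_{j0}+\sum_k s_{jk}\,y_{jk}\;u^*_{jk}\cdot(x-c_j)$$

vanishes at $x_j$, and hence on $S_j$. As $\dim S_j=d_{j-1}-1\ge1$, there is a nonzero direction $w$ of $S_j$ with entries in $\mathcal A$. It lies in $E_j$, so

$$\sum_k s_{jk}\,(u_{jk}^*\cdot w)\,y_{jk}=0 \tag{11}$$

is a nontrivial homogeneous linear relation over $\mathcal A$.

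Now consider arc $g$. By induction, $y_{g1},\dots,y_{gd}$ have transcendence degree $d-1$ over $L_g$. Since $s_{g0}\ne0$, equation (8) for that arc expresses $y_{gd}$ rationally, over $L_g$, in the $d-1$ ratios $y_{gk}/y_{gd}$ with $k<d$. These ratios are therefore algebraically independent over $L_g$.

By (10), a positive power of $y_{jk}/y_{jd}$ equals a nonzero power of $y_{gk}/y_{gd}$ times a nonzero element of $L_g$. So the ratios $y_{jk}/y_{jd}$ with $k<d$ are also algebraically independent over $L_g$. This contradicts (11). ∎

**Lemma 4.** *In an analytic itinerary, no $\xi_{jk}$ vanishes identically.*

**Proof.** For a constant point $z$, the function $u^*_{jk}\cdot(Hz+b)$ is nonzero, because $u^*_{jk}$ does not depend on $b$. By (6), this settles $j=0$.

Let $j\ge1$, and assume the assertion for all earlier arcs. We first note that $x_j$ is generic over $\mathcal A$. If $d_{j-1}=1$, then $S_j$ is a point and there is nothing to prove. Otherwise, let $p\le j-1$ be the largest index such that $p=0$ or $d_{p-1}=1$. Then $x_p$ has entries in $\mathcal A$, and Lemma 3 applies to arcs $p,\dots,j-1$.

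Suppose $\xi_{jk}=0$, and write $u^*=u_{jk}^*$. By (6) and genericity, $u^*\cdot q$ vanishes on $S_j$. If $\sigma_{j-1}$ is of the first kind, $S_j$ contains a constant point. This contradicts our first observation.

Otherwise $\sigma_{j-1}=a\cdot q$ with $a\in E_j\cap E_{j-1}^\perp$. Then

$$u^*\cdot q=\gamma\;a\cdot q\qquad\text{on }\operatorname{aff}G_{j-1}$$

for some $\gamma\in\mathcal A$. The linear part of $a\cdot q$ on this face is nonzero by (R2). Comparing linear parts shows that $\gamma$ depends only on $H$. Evaluate the identity at a fixed point of $G_{j-1}$ and differentiate with respect to $b$. We obtain $u^*=\gamma a$. This violates (R3), since $E_j\cap E_{j-1}^\perp$ is a proper subspace of $E_j$. ∎

**Theorem 1.** *Fix a polytope $K$ and a point $x_0\in K$.*

*(a) For almost every $(H,b)$ with $H$ symmetric, the solution of (1) converges to a sink, which is a strict local maximum of $F$ on $K$.*

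*(b) For almost every $(H,b)$ with $H$ unrestricted, the solution of (1) either fails to converge or converges to a sink.*

**Proof.** For either choice of $\Theta$, let $B$ be the set of regular data for which the trajectory converges to a point that is not a sink. Let $\theta\in B$. By (R4), some eigenvalue $\lambda_{rk}$ of the last face has nonnegative real part. Convergence then forces $\xi_{rk}=0$.

Suppose $B$ has positive outer measure. The regular data are covered, up to a null set, by countably many balls $U$ of the kind described above. There are also only countably many choices of the faces, the exit functions and $k$. Passing to a subset of positive outer measure, we may assume that all these choices are the same throughout $B$.

We now make the durations analytic, one at a time. Suppose $j<r$ and $x_j$ agrees on $B$ with an analytic map $U\to\operatorname{aff}G_j$. This is true for $j=0$. The left side of (8) is then a real-analytic function $\psi(\tau,\theta)$. It is not identically zero in $\tau$ for any $\theta$, because $s_{j0}\ne0$ and the eigenvalues are nonzero. So the true duration is a simple zero of some derivative $\partial_\tau^m\psi$.

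By the implicit function theorem, such simple zeros lie on countably many analytic graphs over balls. After shrinking $U$ and $B$, still with positive outer measure, $\tau_j$ agrees on $B$ with an analytic function. Define $x_{j+1}$ on $U$ by (7). The zero set of a nonzero analytic function is null. Hence (8) and the condition $x_{j+1}\in\operatorname{aff}G_{j+1}$, which hold on $B$, hold on all of $U$.

After $r$ steps we have an analytic itinerary in which $\xi_{rk}$ vanishes on $B$, and therefore identically. This contradicts Lemma 4. So $B$ is null, which proves (b).

For (a), it remains to prove convergence. The limit set of the trajectory is nonempty, connected and forward invariant. Since $F$ is constant on it, it consists of equilibria. By (R1), there is at most one equilibrium in the relative interior of each face. The limit set is therefore a single point, and Lemma 1 completes the proof. ∎

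The null set depends on $x_0$. The exceptional pairs $(\theta,x_0)$ form a Borel set, because the solution is continuous in both variables. By Fubini's theorem, the conclusions thus hold with probability one when $\theta$ has a density and $x_0$ is chosen independently from any distribution on $K$.

## Section 5. Finite Steps and Unambiguous Labelings

The counterpart of (1) with a step size $h>0$ is

$$x^{(k+1)}=\Pi_K\big(x^{(k)}+h\,q(x^{(k)})\big). \tag{12}$$

On a simplex, this projection is computed by a threshold loop [19] closely related to that of [1]. The time spent in each face is now an integer, and an elementary argument requires no genericity of $H$.

**Theorem 2.** *Fix a polytope $K$ and any matrix $H$. There is a countable set of step sizes outside which the following holds. For every $x^{(0)}\in K$ and almost every $b$, the iteration (12) can converge only to a sink. If in addition $H$ is symmetric and $h\|H\|<2$, then for almost every $b$ it converges to a strict local maximum of $F$.*

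**Proof.** The fixed points of (12) are the equilibria. If $H_G$ is singular, the equation $P_Gq=0$ has no solution on $\operatorname{aff}G$ for almost every $b$. For the other faces, (R4) holds for almost every $b$. We restrict attention to such $b$.

Suppose the iterates converge to $c_G\in\operatorname{ri}G$. The point $c_G+hq(c_G)$ lies in the open set $\operatorname{ri}G+\operatorname{ri}N_G$, which projects into $\operatorname{ri}G$. Hence, from some index $r$ on, the iterates lie in $G$ and

$$x^{(k+1)}-c_G=(I+hH_G)(x^{(k)}-c_G).$$

If $c_G$ is not a sink, $H_G$ has an eigenvalue $\lambda\ne0$ with $|1+h\lambda|\ge1$. A corresponding left eigenvector $u^*$ must satisfy

$$u^*\cdot(x^{(r)}-c_G)=0. \tag{13}$$

Fix the faces whose relative interiors contain $x^{(1)},\dots,x^{(r)}$. Each step is then an orthogonal projection onto a fixed affine hull. Thus $x^{(r)}$ is affine in $b$, with linear part $hQ(h)$. Here $Q$ is a matrix polynomial depending only on $H$ and these faces. The linear part of $u^*\cdot c_G$ is $-u^*\cdot b/\lambda$. So (13) is an affine equation in $b$ with coefficient vector

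$$h\,Q(h)^Tu^*+u^*/\lambda .$$

This polynomial in $h$ is nonzero at $h=0$, so it has finitely many zeros. Exclude these zeros for all finite sequences of faces and all eigenvalues, choosing one $u^*$ for each. For every remaining $h$, the exceptional $b$ lie in countably many hyperplanes.

If $H$ is symmetric, each step increases $F$ by at least

$$(1/h-\|H\|/2)\,\|x^{(k+1)}-x^{(k)}\|^2 .$$

When $h\|H\|<2$, the steps therefore tend to zero, and all limit points are equilibria. There are finitely many equilibria, so the sequence converges. ∎

We return to labeling. Let $p_i(l)$ be the weight of label $l$ at object $i$, and let $R=(r_{ij}(l,l'))$ be the compatibility matrix. Assume that

$$r_{ii}(l,l)+r_{ii}(l',l')\ \ge\ r_{ii}(l,l')+r_{ii}(l',l)\qquad\text{for all } i,l,l'. \tag{14}$$

This condition defines a set with nonempty interior, and it includes the case $r_{ii}=0$. An unambiguous labeling is *strictly consistent* if, at each object, the assigned label has strictly the largest support. Hummel and Zucker [2] prove convergence to such a labeling from starting points close to it. The following result allows any fixed start.

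**Corollary.** *Fix an initial labeling.*

*(a) Take $q=Rp$. For almost every symmetric $R$ satisfying (14), the flow (1) reaches an unambiguous, strictly consistent labeling in finite time. For almost every unrestricted $R$ satisfying (14), the same holds whenever the trajectory converges.*

*(b) Take $q=Rp+b$, with any $R$ satisfying (14). For all but countably many $h$ and almost every $b$, the iteration (12), if it converges, reaches such a labeling in finitely many steps. It does converge for almost every $b$ when $R$ is symmetric and $h\|R\|<2$.*

**Proof.** On the affine hull of $K$, the linear function $\sum_lp_1(l)$ equals $1$. So every affine field on the hull arises from some $R$, and every quadratic objective arises from some symmetric $R$. The linear map from $R$ to $\theta$ is thus onto, and Theorem 1 applies in case (a). Theorem 2 applies in case (b). In both cases the limit is a sink.

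Let $G$ be its face, and let $D_i$ be the set of labels with positive weight at object $i$. The $i$-th block of $P_G$ is

$$\frac1{\#D_i}\sum_{\{l,l'\}\subset D_i}(e_l-e_{l'})(e_l-e_{l'})^T .$$

Hence (14) gives $\operatorname{trace}H_G\ge0$. For a sink, this forces $G$ to be a vertex. The condition $q\in\operatorname{ri}N_G$ is then strict consistency. Arrival in finite time follows from Lemma 1 for the flow, and from the proof of Theorem 2 for the iteration. ∎

Part (a) requires all compatibilities, including the $r_{ii}$, to be generic. We have not proved it within the smaller families in which $r_{ii}=0$ or the interaction graph is sparse. Those families are covered for the iteration by part (b). Neither theorem bounds the time needed to reach the final face.
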